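# Convergence Balls for Multistep Simplified Newton-like Methods in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We enlarge the convergence ball of the multistep simplified Newton-like method when the unknown lies in a real Hilbert space. Suppose that the derivative, normalized at the solution, has Lipschitz constant $K$. The estimates of Chen–Yamamoto and Argyros give the radius $2/(5K)$ for every number $m$ of inner steps. We obtain $10/(21K)$, a value which is false in general Banach spaces. If the normalized derivatives are self-adjoint, as they are for gradient equations in the energy norm, we obtain $1/(2K)$. This is the largest radius valid for all $m\le\infty$, and it fails without self-adjointness. Our theorem also allows a sufficiently small nondifferentiable term and an inexact derivative, with an explicit reduction of the radius.

**AMS (MOS) Subject Classification Codes:** 65H10, 65J15, 49M15.

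**Key Words:** Local convergence, Hilbert space, optimal radius of convergence, frozen derivative, multistep simplified Newton-like method.

## 1. Introduction

Let $D$ be an open convex subset of a real Hilbert space $X$, and let $Y$ be a Banach space. We wish to compute a solution $x^*$ of

$$F(x)=f(x)+g(x)=0, \tag{1.1}$$

where $f:D\to Y$ is Fréchet differentiable and $g:D\to Y$ is continuous. Given operators $A(x)\in L(X,Y)$, the multistep simplified Newton-like method is

$$x^{n,0}=x^n,\qquad x^{n,i}=x^{n,i-1}-A(x^n)^{-1}F(x^{n,i-1})\quad(1\le i\le m),\qquad x^{n+1}=x^{n,m}. \tag{1.2}$$

For $A=F'$ this is the method of Shamanskii [11]. We also allow $m=\infty$, meaning the simplified method $\{x^{0,i}\}_{i\ge0}$.

Chen and Yamamoto [4] found a convergence ball for (1.2) in Banach space. Argyros [1, Theorem 1 and Corollary 2] extended their analysis to operators $A$ which approximate $g$ as well. Suppose that $g=0$, $A=F'$, and $F'(x^*)^{-1}F'$ is $K$-Lipschitz. These results then give the radius $2/(5K)$ for all $m$. For $m=1$ the optimal radius is $2/(3K)$ [10], [12].

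Later Banach space analyses use center and restricted Lipschitz conditions [2], [3]. Măruşter [8], [9] gave algorithms for estimating the radius of an individual equation. Doikov, Chayti and Jaggi [6] proved local convergence for strongly convex minimization when the initial gradient is small. No theorem for arbitrary Banach spaces can give the radius $0.46/K$ for all $m$ (Example 7).

Here we show that in Hilbert space the radius $10/(21K)\approx0.476/K$ is valid. For self-adjoint normalized derivatives we find the exact value, $1/(2K)$.

The usual estimate of an inner step supposes that $x^{n,i}-x^*$ points in the direction opposite to $x^n-x^*$. In Hilbert space this cannot go on step after step, and we exploit the fact by giving the error an exponential weight which depends on its direction. In the self-adjoint case an error that decays slowly also pushes the iterates toward $x^n$, where $A(x^n)$ is more accurate (Lemma 3). This effect resembles the self-stabilization of gradient descent described in [5]. Both lemmas below compare Taylor expansions at an auxiliary point, a device from the theory of $C^{1,1}$ extension [7], [13].

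## 2. Local Convergence Analysis of Method (1.2) in Hilbert Space

Write $U(x^*,r)=\{x:\|x-x^*\|<r\}$, and let $U(x^*,r_0)\subseteq D$. Put $A(x)=f'(x)+A_2(x)$, so that $A_2$ contains both the approximation of $g$ and any error in $f'$. Assume that $L=A(x^*)$ is invertible. Assume also that there are constants $K>0$ and $d,e\ge0$, with $d+2e<1$, such that for all $x,y\in U(x^*,r_0)$

$$\|L^{-1}(f'(x)-f'(y))\|\le K\|x-y\|, \tag{2.1}$$

$$\|L^{-1}(A_2(x)-A_2(x^*))\|\le d, \tag{2.2}$$

$$\|L^{-1}[g(y)-g(x^*)-A_2(x)(y-x^*)]\|\le e\|y-x^*\|. \tag{2.3}$$

We call the problem *self-adjoint* if $L^{-1}(f'(x)-f'(x^*))$ is self-adjoint for every $x\in U(x^*,r_0)$. For instance, let $Y=X$, $f=\nabla\varphi$ and $A_2=0$, with $f'(x^*)$ positive and invertible. This problem is self-adjoint for the energy inner product $\langle f'(x^*)\,\cdot,\cdot\rangle$, in which the constants and the balls are then measured.

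Set $\kappa=1$ for self-adjoint problems and $\kappa=11/10$ otherwise, and define

$$p(t)=\frac{\kappa Kt+2e}{1-d-Kt},\qquad r_1=\frac{1-d-2e}{(1+\kappa)K}.$$

Then $0\le p(t)<1$ for $0\le t<r_1$.

**Theorem 1.** *Under the above assumptions, let $r^*=\min\{r_0,r_1\}$ and $x^0\in U(x^*,r^*)$. For every $m\in\{1,2,\dots,\infty\}$, method (1.2) is well defined, stays in $U(x^*,r^*)$ and converges to $x^*$. Every inner iterate with $i\ge1$ satisfies*

$$\|x^{n,i}-x^*\|\le 0.68\;p(\|x^n-x^*\|)^i\,\|x^n-x^*\|. \tag{2.4}$$

We need two lemmas. In both, $B$ is an $X$-valued map, differentiable near the closed unit ball of $X$. We suppose that $B(0)=0$, $B'(0)=0$, and $B'$ is $1$-Lipschitz on that ball. We fix a unit vector $x$ and put $T=B'(x)$. For $0<\|y\|\le1$ we write

$$s=\|y\|,\qquad v=y/s,\qquad \rho=\|B(y)-Ty\|/s.$$

Note that $\|T\|\le1$ and $\|B(y)\|\le s^2/2$.

**Lemma 2.** *We have $\rho^2\le\|x-y/2\|^2=1-\langle x,y\rangle+s^2/4$.*

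*Proof.* Since $\|x-y/2\|\ge s/2$, the segment from $y/2$ to $x$ contains a point $\xi$ with $\|\xi-y/2\|=s/2$. Expanding $B(y)$ and $B(0)$ about $\xi$ and using the parallelogram law, we get

$$\|B(y)-B'(\xi)y\|\le\tfrac12(\|y-\xi\|^2+\|\xi\|^2)=s^2/2 .$$

Also $\|(B'(\xi)-T)y\|\le s(\|x-y/2\|-s/2)$. Adding the two bounds proves the lemma. □

**Lemma 3.** *If $B'(z)$ is self-adjoint for all $\|z\|\le1$, and $s\le0.7$, then*

$$\rho^2\le1-\langle x,y\rangle+\tfrac12\langle x,B(y)\rangle+\log\|2v-Tv\|^2 .$$

*Proof.* Put $a=Tv$, $h=v-a$, $c=\langle x,v\rangle$, $\delta=\langle h,v\rangle$, $\nu=\langle h,x\rangle$, and

$$\omega=1-\|a\|^2=2\delta-\|h\|^2\ge0,\qquad \Lambda=\|2v-a\|^2-1=\omega+2\|h\|^2. \tag{2.5}$$

For $0\le\tau\le s$ define

$$q(\tau)=\tau x-B'(\tau v)v,\qquad \Gamma(\tau)=-\int_0^\tau\langle q(t),v\rangle\,dt .$$

Then $B(\tau v)=\tau^2x/2-\int_0^\tau q$, and hence

$$Q:=\int_0^s\langle x,q\rangle\,d\tau=\frac{s^2}{2}-\langle x,B(y)\rangle\in[0,s^2].$$

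*Step 1: a differential inequality.* By self-adjointness, the function $\psi(z)=\langle B(z),v\rangle$ has the $1$-Lipschitz gradient $B'(z)v$. In particular,

$$\nabla\psi(x)=a,\qquad \nabla\psi(\tau v)=\tau x-q(\tau),\qquad \psi(\tau v)=c\tau^2/2+\Gamma(\tau).$$

Let $\sigma=(x+a)/2$. Expansions about $0$ and about $x$ give

$$-\tfrac18\|x-a\|^2\le\psi\big(\tfrac{x-a}2\big)\le\psi(x)-\langle a,\sigma\rangle+\tfrac12\|\sigma\|^2 ,$$

so that $\psi(x)\ge\langle a,x\rangle/2-\omega/4$. Consequently, for $\|\xi\|\le1$,

$$\psi(\xi)\ge\psi(x)+\langle a,\xi-x\rangle-\tfrac12\|\xi-x\|^2\ge\tfrac12\|\xi\|^2-\|\xi-\sigma\|^2-\tfrac\omega2 .$$

On the other hand, expansion about $\tau v$ gives

$$\psi(\xi)\le\tfrac12c\tau^2+\Gamma+\langle\tau x-q,\xi-\tau v\rangle+\tfrac12\|\xi-\tau v\|^2 .$$

Choose $\xi=((1-\tau)x+\tau v+a)/2$, which lies in the closed unit ball. For this point

$$\xi-\tau v=\frac{(1-\tau)(x+v)-h}{2},\qquad \|\xi-\sigma\|^2=\frac{\tau^2(1-c)}2,\qquad \langle x-v,\xi\rangle=\frac{\delta-\nu}2-\tau(1-c).$$

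When the two bounds on $\psi(\xi)$ are compared, the terms in $\tau^2$ cancel. Since $\Gamma'=-\langle q,v\rangle$, what remains is

$$(1-\tau)\Gamma'+2\Gamma\ge(1-\tau)\langle x,q\rangle-\langle h,q\rangle-\omega+\tau(\nu-\delta). \tag{2.6}$$

*Step 2: integration.* Let $\phi(\tau)=(1-s)^2/(1-\tau)^3$. Then $\int_0^s\phi=s(1-s/2)$ and $\int_0^s\tau\phi=s^2/2$. Multiplied by $\phi$, the left side of (2.6) is the derivative of $(1-s)^2\Gamma/(1-\tau)^2$. Therefore

$$\Gamma(s)\ge\int_0^s\phi\,[(1-\tau)\langle x,q\rangle-\langle h,q\rangle]\,d\tau-\omega s\Big(1-\frac s2\Big)+\frac{s^2}2(\nu-\delta).$$

We insert this in

$$\langle B(y),a\rangle=\frac{s^2}2(c-\nu)+\Gamma(s)+\int_0^s\langle h,q\rangle\,d\tau,\qquad \rho^2\le1-\omega+\frac{s^2}4-\frac2s\langle B(y),a\rangle .$$

Using $2\delta=\omega+\|h\|^2$, we obtain

$$\rho^2\le1-sc+\frac{s^2}4+\Big(1-\frac s2\Big)\omega+\frac s2\|h\|^2-\frac2sJ, \tag{2.7}$$

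where

$$J=\int_0^s[(1-\tau)\phi\,\langle x,q\rangle+(1-\phi)\langle h,q\rangle]\,d\tau .$$

*Step 3: a lower bound for $J$.* The function $q$ is Lipschitz with values in a Hilbert space, and $q(0)=0$. Thus it is the integral of its a.e. derivative. Moreover $\|x-q'\|\le1$, that is, $\langle x,q'\rangle\ge\|q'\|^2/2$. By Fubini's theorem,

$$J-\frac{sQ}4=\int_0^s(s-\tau)\,[\alpha\langle x,q'\rangle+\chi\langle h,q'\rangle]\,d\tau ,$$

where

$$\alpha=\frac{1-s}{1-\tau}-\frac s4\ge\frac18,\qquad \chi=1-\frac1{2(1-\tau)}-\frac{1-s}{2(1-\tau)^2}.$$

Completing the square in $q'$ shows that the bracket is at least $-\chi^2\|h\|^2/(2\alpha)$.

We claim that $(s-\tau)\chi^2/\alpha\le3/4$. Observe that $-\tau/(1-\tau)\le\chi\le s/2$. Where $\chi\ge0$, the quantity in question is at most $2s^3<3/4$. Where $\chi<0$, we use

$$(1-\tau)\alpha\ge\frac18+\frac{7\tau}{40}\ge\frac\tau3\qquad(\tau\le s\le0.7).$$

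It bounds the quantity by $3\tau(s-\tau)/(1-\tau)$. This is at most $3/4$, because $4\tau(s-\tau)\le3\tau-4\tau^2\le1-\tau$. The claim follows, and so

$$J\ge\frac{sQ}4-\frac{3s}8\|h\|^2 .$$

*Step 4: conclusion.* Since $s/2+3/4\le2-s$, inequality (2.7) now gives

$$\rho^2\le1-sc+\frac{s^2}4-\frac Q2+\Big(1-\frac s2\Big)\Lambda .$$

Together with Lemma 2, this yields

$$\rho^2\le1-\langle x,y\rangle+\tfrac12\langle x,B(y)\rangle+\mu,\qquad \mu=\min\{Q/2,\,(1-s/2)\Lambda\}.$$

Finally $\mu\le s^2/2\le s/2$, so $\Lambda\ge\mu/(1-\mu)$. Hence $\log(1+\Lambda)\ge-\log(1-\mu)\ge\mu$. □

**Proof of Theorem 1.** It is enough to show, for a single $x^n\in U(x^*,r^*)$ with $x^n\neq x^*$, that the inner iterates exist and satisfy (2.4). Applying (2.3) at $x$ and at $x^*$ shows that (2.2) holds with $2e$ in place of $d$. Since $p$ increases with $d$, we may assume that $d\le2e$.

*Step 1: normalization.* Put $r=\|x^n-x^*\|$, $x=(x^n-x^*)/r$ and $y_i=(x^{n,i}-x^*)/r$. Define

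$$B(y)=-\frac{L^{-1}[f(x^*+ry)-f(x^*)-rf'(x^*)y]}{Kr^2},\qquad \gamma(y)=\frac{L^{-1}[g(x^*+ry)-g(x^*)-rA_2(x^*)y]}{r},$$

and $E=L^{-1}(A_2(x^n)-A_2(x^*))$. The map $B$ satisfies the standing assumptions of the lemmas, and

$$\|E\|\le d,\qquad \|\gamma(y)\|\le e\|y\|,\qquad \|\gamma(y)-Ey\|\le e\|y\|.$$

We abbreviate

$$C=0.68,\quad p=p(r),\quad k=Kr,\quad \Delta=1-d-k,\quad N=k+2e,\quad u=\frac N\Delta,\quad w=\frac kN .$$

Then

$$u\le p<1,\qquad k<\frac1{1+\kappa}\le\frac12,\qquad we=\frac{k(1-w)}2\le\frac{1-w}4 .$$

The operator $H=L^{-1}A(x^n)=I-kT+E$ is invertible, with $\|H^{-1}\|\le1/\Delta$. In terms of $z_i=Hy_i$, method (1.2) reads

$$z_{i+1}=z_i-y_i+kB(y_i)-\gamma(y_i)=k(B(y_i)-Ty_i)-(\gamma(y_i)-Ey_i). \tag{2.8}$$

We shall prove by induction that

$$\|z_i\|\le CNp^{i-1}\qquad(i\ge1). \tag{2.9}$$

This implies $\|y_i\|\le Cup^{i-1}\le Cp^i$, which is (2.4) and ensures that the next iterate is defined. The induction uses the weighted error

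$$W(z)=\|z\|\exp\Big(-\frac w2\langle x,z\rangle\Big).$$

*Step 2: one inner step.* We claim that if $s=\|y_i\|\le Cu$, then

$$W(z_{i+1})\le p\,W(z_i)\exp\Big(\frac5{32}(1-p^2)s^2\Big). \tag{2.10}$$

For $s=0$ both sides vanish. Otherwise we use the notation of the lemmas and of (2.5) with $y=y_i$. Let $u_0=k/(1-k)\le u$ and $\lambda=\|v+u_0h\|$. Then

$$\lambda^2=1+u_0\omega+u_0(1+u_0)\|h\|^2\ge1,\qquad \|z_i\|\ge s((1-k)\lambda-d)\ge s\Delta\lambda .$$

For self-adjoint problems put

$$\theta=\frac{u_0(1+u_0)}2=\frac k{2(1-k)^2},$$

and otherwise put $\theta=0$. In either case $\theta\le2k<1$ and $\lambda^2\ge1+\theta\Lambda\ge(1+\Lambda)^\theta$. Combining Lemmas 2 and 3 with weights $1-\theta$ and $\theta$, and then using the first form of (2.8), we find

$$\begin{aligned}
\rho^2-1&\le-\langle x,y\rangle+\frac{1-\theta}4s^2+\frac\theta2\langle x,B(y)\rangle+2\log\lambda\\
&\le\langle x,z_{i+1}-z_i\rangle+es+\frac{1+2k-2\theta}4s^2+2\log\lambda .
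\end{aligned}$$

The second form of (2.8) and the inequality $\rho\le1+(\rho^2-1)/2$ give

$$\|z_{i+1}\|\le s(k\rho+e)=sN\Big(w\rho+\frac{1-w}2\Big)\le sN\exp\Big(\frac w2(\rho^2-1)-\frac{1-w}2\Big).$$

Since $sN\lambda^w\le u\|z_i\|$, it follows that

$$W(z_{i+1})\le u\,W(z_i)\exp\eta,\qquad \eta=w\Big(\frac{es}2+\frac{1+2k-2\theta}8s^2\Big)-\frac{1-w}2 .$$

Suppose first that the problem is not self-adjoint. Then $p=u(1+w/10)$, so $s\le C/(1+w/10)$. Also $k<10/21$. Therefore

$$\frac{1+2k}8s^2\le\frac{0.113}{(1+w/10)^2}\le0.113\Big(\frac1{1.21}+\frac{1-w}5\Big)\le\log1.1+\frac{1-w}{4}.$$

As $wes/2\le(1-w)/8$, we obtain $\eta\le w\log1.1\le\log(1+w/10)$. This proves (2.10) in this case.

For a self-adjoint problem we have $p=u$ and

$$1+2k-2\theta=(1-2k)M,\qquad M=\frac{1+k-k^2}{(1-k)^2}\le\frac5{4(1-k)^2}\le5 .$$

Furthermore,

$$1-2k=\Delta(1-p)+d+2e\le\Delta(1-p)+4e,\qquad M\Delta\le\tfrac54(1+u_0)\le\tfrac54(1+p).$$

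Hence

$$\eta\le\frac5{32}(1-p^2)s^2+we\,\frac{s+5s^2}2-\frac{1-w}2\le\frac5{32}(1-p^2)s^2,$$

and (2.10) follows again.

*Step 3: induction.* Lemma 2 with $y=y_0=x$ gives $\|z_1\|\le k/2+e=N/2$. Thus (2.9) holds for $i=1$, and $W(z_1)\le(N/2)\exp(1/8)$.

Suppose that (2.9) holds for $1\le i\le j$. Put $b=p^j$ and $\zeta=\|z_{j+1}\|/(Nb)$. By (2.8) and Lemma 2, $\zeta\le3C/2<4$. Since $wN=k<1/2$,

$$W(z_{j+1})\ge Nb\,\zeta\exp(-b\zeta/4).$$

The induction hypothesis also gives

$$\frac5{32}(1-p^2)\sum_{i=1}^j\|y_i\|^2\le\frac5{32}C^2(1-b^2)\le\frac C4(1-b).$$

Applying (2.10) for $i=1,\dots,j$, we obtain

$$\zeta\exp\Big(-\frac{b\zeta}4\Big)\le\frac12\exp\Big(\frac18+\frac C4\Big)\exp\Big(-\frac{bC}4\Big)\le C\exp\Big(-\frac{bC}4\Big),$$

because $\exp(0.295)<1.36$. The function $t\mapsto t\exp(-bt/4)$ is strictly increasing on $[0,4]$, so $\zeta\le C$. This is (2.9) for $i=j+1$. □

Now take $g=0$ and $A=F'$. For a class of problems satisfying (2.1), let $R$ be the largest constant such that $U(x^*,\min\{r_0,R/K\})$ is a convergence ball of (1.2) for every problem in the class and every $m\le\infty$.

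**Corollary 4.**

(i) *For self-adjoint problems in real Hilbert spaces, $R=1/2$. If $t_n=\|x^n-x^*\|$ and $t_0<\min\{r_0,1/(2K)\}$, then for every finite $m$*

$$t_{n+1}\le0.68\Big(\frac{Kt_n}{1-Kt_n}\Big)^m t_n .$$

*For no $t\in(0,1/(2K))$ can the ratio $Kt/(1-Kt)$ be decreased, even if $0.68$ is replaced by another constant independent of $m$.*

(ii) *For all problems in real Hilbert spaces, $10/21\le R<1/2$.*

*Proof.* The lower bounds and the estimate are Theorem 1 with $d=e=0$.

(i) Take $F(x)=x-Kx^2/2$ on $\mathbf R$ and $x^0=t\in(0,6/(11K)]$. Then $u=Kt/(1-Kt)\le6/5$, and $y_i=x^{0,i}/t$ satisfies

$$y_{i+1}=-uy_i(1-y_i/2),\qquad y_0=1 .$$

This map sends $[-u/2,1]$ into itself, so no $y_i$ vanishes. If $y_i\to0$, then $|y_{i+1}/y_i|\to u$. For $t>1/(2K)$ we have $u>1$, so convergence is impossible. For $t<1/(2K)$ the sequence converges by Theorem 1, and hence $|y_i|^{1/i}\to u$.

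(ii) Choose a smooth function $\beta$ supported in $(-1/5,-1/7)$, with $0\le\beta\le10^{-3}$, $|\beta''|\le1$ and $\beta(-1/6)>0$. On Euclidean $\mathbf R^3$ let

$$F(y)=y-\tfrac12B(y),\qquad B(a,b,c)=\Big(\frac{a^2-b^2}4,\ ab+\beta(c),\ \frac{a^2-b^2}4\Big).$$

The identity

$$(\xi_1\zeta_1-\xi_2\zeta_2)^2+(\xi_1\zeta_2+\xi_2\zeta_1)^2=(\xi_1^2+\xi_2^2)(\zeta_1^2+\zeta_2^2)$$

and the Cauchy–Schwarz inequality give $\|B''(y)(\xi,\zeta)\|\le\|\xi\|\|\zeta\|$. Thus $x^*=0$, $L=I$ and $K=1/2$.

Starting from $x^0=(1,0,0)$, we get $x^{0,i}=(a_i,b_i,a_i)$ for $i\ge1$, where $a_1=-1/6$, $b_1=0$ and

$$3a_{i+1}=-a_i+\tfrac12(a_i^2-b_i^2),\qquad b_{i+1}=-(1-a_i)b_i+\beta(a_i).$$

In particular $b_2\ne0$. Suppose that $|b_i|\le1$ for all $i$. By induction, $a_i\in[-1/5,1/10]$.

If $i\ge2$ and $\beta(a_i)\ne0$, then $a_i<-1/7$. This forces $|b_{i-1}|>0.81$, and so $|b_i|>0.7$. Whether or not $\beta(a_i)$ vanishes, we therefore have, for $i\ge2$ and $b_i\ne0$,

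$$\log|b_{i+1}|\ge\log|b_i|+\log(1-a_i)-\frac{b_i^2}{100}\ge\log|b_i|-a_i-a_i^2-\frac{b_i^2}{100}.$$

The recurrence for $a_i$ gives

$$-a_i=\tfrac34(a_{i+1}-a_i)+\tfrac18(b_i^2-a_i^2),\qquad a_{i+1}^2\le0.27a_i^2+\tfrac1{18}b_i^2 .$$

Hence $\Psi_i=\log|b_i|-\frac34a_i-2a_i^2$ satisfies

$$\Psi_{i+1}\ge\Psi_i+b_i^2/300\qquad(i\ge2).$$

So $|b_i|$ is bounded away from zero for $i\ge2$, and then $\Psi_i\to\infty$. This contradicts $|b_i|\le1$.

Some iterate therefore has norm greater than $1$. By continuity the same is true for $x^0=(t,0,0)$ with some $t<1=1/(2K)$. With $D=U(0,1)$, the method started there leaves $D$ when $m$ is large. Thus $R<1/2$. □

**Remark 5.** With $A_1=f'$ and center-Lipschitz constant $K$, Corollary 2 of [1] states the radius $2(1-d-e)/(5K)$. Our radius $r_1$ is larger exactly when $d+6e<1$ in the self-adjoint case, and when $4d+29e<4$ in the general case. For $d=e=0$, the coefficient $3/2$ of $K\|x^n-x^*\|$ in the error ratio of [1] is replaced by $1$ and $11/10$ respectively.

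In (2.3) the operator $A_2$ is evaluated at a point independent of $y$. This is the form in which the condition on $g$ is applied in the proof in [1] when $m\ge2$. For constant $A_2$ it follows from the condition stated there.

The optimality in Corollary 4 concerns all $m\le\infty$ together; a fixed finite $m$ may admit a larger ball. We have not determined the exact constant in part (ii), and we do not claim that the coefficient of $e$ in $p$ is optimal. If a center-Lipschitz constant much smaller than $K$ is known, estimates that use it can be better than ours.

**Example 6.** In Euclidean $\mathbf R^2$ consider the system

$$x_1+\tfrac12(x_1^2-x_2^2)+\tfrac1{50}|x_2|=0,\qquad x_2-x_1x_2+\tfrac1{50}|x_1|=0 .$$

Let $f$ be its polynomial part, $A=f'$ and $x^*=0$. The problem is self-adjoint, with $L=I$, $K=1$, $d=0$ and $e=1/50$. The radius of [1, Corollary 2] is $0.392$, while Theorem 1 gives $0.48$.

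**Example 7.** Theorem 1 does not extend to all Banach spaces. On $(\mathbf R^2,\|\cdot\|_1)$ let

$$F(a,b)=\big(a,\ b-\tfrac12a^2-ab+\tfrac12b|b|\big),\qquad A=F'.$$

Then $F'(0)=I$ and (2.1) holds with $K=1$. From $x^0=(t,0)$ we obtain $x^{0,i}=(0,b_i)$ for $i\ge1$, where

$$|b_1|=\frac{t^2}{2(1-t)},\qquad |b_{i+1}|=\frac{t+|b_i|/2}{1-t}\,|b_i| .$$

For $t=0.46<10/21$, induction gives $|b_{i+1}|\ge1.03\,|b_i|$ for all $i\ge1$, so the inner iterates are unbounded.
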